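# On the lex conjectures of Kumar and Courtade: lex functions are most informative on average at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the lex conjecture of Kumar and Courtade holds on average, in every dimension, when the noise is below an absolute constant. Let $\mathbf X$ be uniform on $\{0,1\}^n$, and let $\mathbf Y$ be its image under a memoryless binary symmetric channel with error probability $p$. Order the cube in any way, and let $f_t$ be the indicator of the first $t$ points. For $0<p\le p_0$, where $p_0$ is small but independent of $n$, the lexicographic order maximizes the total mutual information $\sum_t \operatorname{MI}(f_t(\mathbf X),\mathbf Y)$. We find all the maximizers. The inequality does not hold term by term: for each fixed $0<p<\frac12$, the lex function is optimal for at most an exponentially small fraction of the sizes $t$. We also prove the second lex conjecture, $\operatorname{MI}(f(\mathbf X),\mathbf Y)\le \operatorname H(f(\mathbf X))(1-\operatorname H(p))$, for all lex functions $f$ and all $0\le p\le\frac12$.

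## I. Introduction

The Courtade–Kumar inequality says that $\operatorname{MI}(f(\mathbf X),\mathbf Y)\le 1-\operatorname H(p)$ for every Boolean function $f$, where $\operatorname H(p)$ is the binary entropy [1], [2]. Kumar and Courtade proposed to explain it through *lex functions*. Put $N=2^n$. The lex function $\lambda_t$ is the indicator of the $n$-digit binary expansions of $0,\dots,t-1$. Conjectures 2 and 3 of [1] are the following.

- **(L1)** Among the Boolean functions with $t$ ones, $\lambda_t$ maximizes the mutual information.
- **(L2)** $\operatorname H(\lambda_t(\mathbf X)\mid\mathbf Y)\ge \operatorname H(\lambda_t(\mathbf X))\operatorname H(p)$.

Sarbu [3] used Karamata's theorem to prove the Courtade–Kumar inequality for subcubes and their complements, which are lex up to symmetry. She reported that the majorization condition could not be verified for other functions. We compare entire orderings instead of single functions. At low noise, this gives a Karamata-type inequality for a cone of test functions that contains the entropy.

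The rest of this section reviews earlier work and states our results. Section II contains the proofs, and Section III the conclusions.

### A. Prior work related to the lex conjectures

The Courtade–Kumar inequality was proved in 2026 [4]–[6], with mean-dependent refinements in [7], [8]. These bounds hold for all Boolean functions. They do not contain (L2), whose analogue fails for Hamming balls of small measure. Conjecture (L2) was checked by computer on a grid of values of $p$ in [1], and we know of no earlier proof.

Conjecture (L1) is false. For each $0<p<\frac12$, subcubes of small measure are not optimal [9]. The version restricted to $\operatorname H(t/N)\ge1-\operatorname H(p)$ in [2] fails at high noise [10]. For the level-one Fourier weight, Ky and Dang [11] observed that a failure propagates from a suffix of the binary expansion of the mean. We use this idea in Section II-C.

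The model for (L1) is the edge-isoperimetric theorem of Harper, Lindsey, Bernstein and Hart [12], [13]. Harper used it to find the orderings of the cube with the least total edge length. Bernstein, Steiglitz and Hopcroft [14] treated the corresponding mean absolute error over a channel with small error probability. For fixed $n$, one can pass from edge boundaries to entropy by expanding at $p=0$. That expansion requires $np$ to be small, whereas our results allow the expected number of errors to be arbitrarily large.

### B. Our contributions

An *ordering* is a bijection $\pi:\{0,1\}^n\to\{0,\dots,N-1\}$. Its initial segments are $f_t=1\{\pi<t\}$. We call $\pi$ a *tree ordering* if $n=0$, or if its first half is a half-cube $\{x_i=b\}$ and it induces tree orderings on both halves. The lexicographic order and the reflected Gray code are examples.

Write $Tf(y)=\mathbb E[f(\mathbf X)\mid\mathbf Y=y]$. Let $\mathcal K$ consist of the continuous functions $\Psi$ on $[0,1]$, with $\Psi(0)=\Psi(1)=0$, such that $\kappa=-\Psi''$ is positive and continuous on $(0,1)$ and
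$$s\kappa(s)\ \text{is nondecreasing},\qquad (1-s)\kappa(s)\ \text{is nonincreasing}.$$
This cone contains $\operatorname H(s)$, $-s\ln s$, and $s-s^\alpha$ for $1<\alpha\le2$.

**Theorem 1.** *There is an absolute constant $p_0>0$ such that, for all $0<p\le p_0$, all $n\ge1$, all orderings $\pi$ and all $\Psi\in\mathcal K$,*
$$\sum_{t=0}^N\mathbb E\,\Psi(Tf_t)\ \ge\ \sum_{t=0}^N\mathbb E\,\Psi(T\lambda_t).$$
*In particular,*
$$\sum_{t=0}^N\operatorname{MI}(f_t(\mathbf X),\mathbf Y)\ \le\ \sum_{t=0}^N\operatorname{MI}(\lambda_t(\mathbf X),\mathbf Y).$$
*In each inequality, equality holds exactly for tree orderings.*

For $\Psi(s)=s(1-s)$, the first sum equals $\frac12\mathbb E|\pi(\mathbf X)-\pi(\mathbf Y')|$, where $\mathbf Y'$ is the output at error probability $2p(1-p)$. Hence the natural binary code and the Gray code minimize the mean absolute error for every word length, when the error probability is at most $p_0$.

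The next theorem describes the individual terms. Let $\tau(\mu)=\sum_{i\ge0}2^{-i}\operatorname{dist}(2^i\mu,\mathbb Z)$ be the Takagi function. It is continuous, $0\le\tau\le1$, and $\tau(\frac12)=\frac12$.

**Theorem 2.**

*(a) As $p\to0$, uniformly in $n$ and $t$, both $\operatorname H(\lambda_t(\mathbf X)\mid\mathbf Y)$ and the minimum of $\operatorname H(f(\mathbf X)\mid\mathbf Y)$ over Boolean functions with $t$ ones equal $(2\tau(t/N)+o(1))\operatorname H(p)$.*

*(b) For each $0<p<\frac12$ there is a binary word, of some length $w$, such that (L1) fails whenever the $n$-digit expansion of $t$ contains this word. Hence (L1) holds for at most a fraction $(1-2^{-w})^{\lfloor n/w\rfloor}$ of the sizes $0\le t<N$.*

The Takagi limit for lex functions was noted in [1]. The new part of (a) is the lower bound for all functions, uniformly in the dimension.

**Theorem 3.** *Conjecture (L2) holds for all $n$, all $0\le t\le N$ and all $0\le p\le\frac12$.*

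Theorem 3 contains the theorem of [3].

## II. Proofs of the theorems

Put $q=1-p$ and $\rho=1-2p$. Let $T_\delta$ be the noise operator with error probability $\delta$, so that $T=T_p$. For $f$ with values in $\{0,1\}$, define
$$B_\delta(f)=\mathbb E[(1-f)T_\delta f]=\sum_S\big(1-(1-2\delta)^{|S|}\big)\hat f(S)^2=B_\delta(1-f).$$
For $\Psi\in\mathcal K$, put $\Lambda=\Psi(p)+\Psi(1-p)$. Every $o(1)$ refers to $p\to0$ and is uniform in the dimension, the Boolean function and $\Psi\in\mathcal K$. It may depend on parameters that are declared fixed. The letter $C$ denotes absolute constants.

We use the following known results.

- **(F1)** A set of $t$ points of $\{0,1\}^n$ has at least $N\tau(t/N)$ boundary edges, with equality for $\lambda_t$ [12], [13], [15].
- **(F2)** If $\mathbb Ef=a$ and $0<\delta\le\frac12$, then $B_\delta(f)\ge a-a^{1/(1-\delta)}$ [16, Ch. 9].
- **(F3)** If $\sum_{|S|\ge2}\hat f(S)^2\le\varepsilon$, then $f$ differs from one of $0,1,x_i,1-x_i$ on at most a fraction $C\varepsilon$ of the cube [17].
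- **(F4)** If $(U_i,V_i)$ are independent pairs of nonconstant bits with squared correlations at most $c$, then $\operatorname{Var}\mathbb E[f(\mathbf V)\mid\mathbf U]\le c\operatorname{Var}f(\mathbf V)$ [18].

For a function $G$ on $[0,1]$, let $\overline G(s)=G(s)-(1-s)G(0)-sG(1)$. The cone $\mathcal K$ is closed under positive linear combinations and under $s\mapsto1-s$. Moreover,
$$\overline{\Psi(a+b\,\cdot)}\in\mathcal K\qquad(\Psi\in\mathcal K,\ 0\le a<a+b\le1),\tag{1}$$
because $s/(a+bs)$ is nondecreasing and $(1-s)/(1-a-bs)$ is nonincreasing.

**Lemma 1.** *Let $\Psi\in\mathcal K$, and fix $R,K\ge1$.*

1. *$\Psi(cp)=(c+o(1))\Psi(p)$, uniformly for $0\le c\le R$.*
2. *$\Psi(s)\ge(1-o(1))\Psi(p)\min\{s/p,\,K\sqrt{s/p}\}$, uniformly for $0\le s\le\frac12$.*
3. *$\Psi(s)\le Cs^{3/4}\Psi(\frac12)$ and $\kappa(s)\ge2\Psi(\frac12)$ for $0<s<1$.*

*Proof.* We have
$$\Psi(s)=(1-s)\int_0^sv\kappa(v)\,dv+s\int_s^1(1-v)\kappa(v)\,dv.\tag{2}$$
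Let $\ell(s)=\Psi(s)/s$. Since $v\kappa(v)$ is nondecreasing,
$$0\le-s\ell'(s)=\frac1s\int_0^sv\kappa(v)\,dv\le s\kappa(s),\qquad \ell(s)\ge s\kappa(s)\int_s^1\frac{1-v}{v}\,dv.$$
Thus $0\le-s\ell'/\ell\le\varepsilon(s):=1/(\ln(1/s)-1+s)$. The function $\varepsilon$ is increasing and tends to $0$ at $0$. Integrating, we obtain, for $0<s\le s'\le\frac12$,
$$1\le\frac{\ell(s)}{\ell(s')}\le\min\Big\{(s'/s)^{\varepsilon(s')},\ C(s'/s)^{1/4}\Big\}.\tag{3}$$

The lower bound and the first upper bound give part 1. They also give part 2 for $s/p\le(CK)^4$. For larger $s$, the second upper bound gives $\Psi(s)/\Psi(p)\ge(s/p)^{3/4}/C\ge K\sqrt{s/p}$.

Taking $s'=\frac12$ in (3) proves the first claim of part 3 for $s\le\frac12$. For $s>\frac12$, use $\Psi\le2\Psi(\frac12)$, which follows from concavity. Finally, the definition of $\mathcal K$ gives
$$\tfrac12\kappa(\tfrac12)\le\kappa(s)\le\frac{\kappa(\frac12)}{2\min(s,1-s)}.$$
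By (2), $\Psi(\frac12)\le\frac14\kappa(\frac12)\le\frac12\kappa(s)$. ∎

### A. Single functions at low noise: Theorem 2(a)

The main estimate bounds $\mathbb E\Psi(Tf)$ from below by the noise sensitivity at a fixed, larger noise level. The square root in its proof plays the same role as in Talagrand's isoperimetric inequality [19].

**Lemma 2.** *For each $0<\delta\le\frac14$ there is $p(\delta)>0$ such that, for $0<p\le p(\delta)$, all $n$, all Boolean $f$ and all $\Psi\in\mathcal K$,*
$$\mathbb E\,\Psi(Tf)\ge(1-2\delta)\,\Lambda\,\frac{B_\delta(f)}{\delta}.$$

*Proof.* Let $k$ be the least integer with $\rho^k\le1-2\delta$. Then $kp\to-\frac12\ln(1-2\delta)$, which lies strictly between $\delta$ and $\delta/(1-2\delta)$. Put
$$u=Tf,\qquad \varphi=\frac1k\sum_{j=1}^{k}T^{j-1}f,\qquad b=B_p(f),\qquad B=\langle f,(1-T^k)f\rangle.$$
The Fourier expansion gives
$$B\ge B_\delta(f),\qquad\langle f,(1-T)\varphi\rangle=B/k,\qquad\|T\varphi-\varphi\|_2\le\sqrt B/k.$$

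Send $\mathbf X$ through $j-1$ further independent copies of the channel, and call the result $\mathbf X'$. Given $\mathbf Y=y$, the pairs $(X_i,X_i')$ are independent, with squared correlation
$$\frac{\rho^{2j-2}(1-\rho^2)}{1-\rho^{2j}}\le\frac1j.$$
By (F4), $T^{j-1}f(\mathbf X)$ has conditional standard deviation at most $1/(2\sqrt j)$. Therefore $\varphi(\mathbf X)$ has conditional standard deviation at most $1/\sqrt k$. Since also $0\le\varphi\le1$, the covariance $c(y)=\operatorname{Cov}(f(\mathbf X),\varphi(\mathbf X)\mid\mathbf Y=y)$ satisfies
$$c\le\min\big\{u,\ \sqrt{u(1-u)/k}\big\}.\tag{4}$$

The pair $(\mathbf X,\mathbf Y)$ is exchangeable, so $\mathbb E[f(\mathbf X)f(\mathbf Y)(\varphi(\mathbf X)-\varphi(\mathbf Y))]=0$. Hence
$$\frac Bk=\mathbb E\big[f(\mathbf X)(1-f(\mathbf Y))(\varphi(\mathbf X)-\varphi(\mathbf Y))\big]=\mathbb E[(1-f)c]+\mathbb E[(1-f)u\,(T\varphi-\varphi)].$$
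The set $\{f=0,\ u\ge\frac12\}$ has measure at most $2b$. By (4), it contributes at most $b/\sqrt k$ to the first term. By Cauchy–Schwarz, the second term is at most $\sqrt{bB}/k\le b/\sqrt k+B/(4k^{3/2})$. Thus
$$(1-o(1))\frac Bk\le\mathbb E\Big[1_{\{u<1/2\}}\min\{u,\sqrt{u/k}\}\Big]+\frac{2b}{\sqrt k}.\tag{5}$$

The same inequality holds for $1-f$, with $1-u$ in place of $u$ and the same $b$ and $B$. Multiply the two inequalities by $\Psi(p)/p$ and $\Psi(1-p)/p$ respectively, and add them. For small $p$ we have $kp\ge\delta$. Lemma 1(2) with $K=\delta^{-1/2}$, applied to $\Psi$ and to its reflection, gives
$$(1-o(1))\frac{\Lambda B}{kp}\le(1+o(1))\,\mathbb E\Psi(u)+\frac{2\Lambda b}{\sqrt{\delta p}}.$$
By Lemma 1(3), $\Lambda\le Cp^{3/4}\Psi(\frac12)$ and
$$\mathbb E\Psi(u)\ge\Psi(\tfrac12)\,\mathbb E[u(1-u)]=\Psi(\tfrac12)\langle f,(1-T^2)f\rangle\ge\Psi(\tfrac12)\,b.$$
So $2\Lambda b/\sqrt{\delta p}=o(1)\,\mathbb E\Psi(u)$. The lemma follows because $\lim kp<\delta/(1-2\delta)$. ∎

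**Lemma 3.** *For all Boolean $f$, all $t$ and all $\Psi\in\mathcal K$,*
$$\mathbb E\Psi(Tf)\ge\big(\tau(\mathbb Ef)-o(1)\big)\Lambda,\qquad \mathbb E\Psi(T\lambda_t)\le\big(\tau(t/N)+o(1)\big)\Lambda.$$

*Proof.* We use the random partition of Peres [20]. Fix $m\ge4$, and put each coordinate independently into one of $m$ equally likely blocks. For $z\in\{0,1\}^m$, let $F(z)$ be the value of $f$ at the point obtained from $\mathbf X$ by flipping the blocks $j$ with $z_j=1$.

Flipping one block has the law of noise $1/m$. Hence the expected number of boundary edges of $F$ is $2^m mB_{1/m}(f)$. By (F1), $mB_{1/m}(f)\ge\mathbb E\tau(\mu')$, where $\mu'$ is the mean of $F$. We have $\mathbb E\mu'=\mathbb Ef$ and
$$\operatorname{Var}\mu'=\sum_{S\ne\emptyset}\hat f(S)^2\ \mathbb E_z\Big[\Big(\frac1m\sum_j(-1)^{z_j}\Big)^{|S|}\Big]\le\frac1m.$$
Since $\tau$ is uniformly continuous, $\mathbb E\tau(\mu')-\tau(\mathbb Ef)\to0$ as $m\to\infty$, uniformly in $f$. Apply Lemma 2 with $\delta=1/m$. As $m$ can be arbitrarily large, the first claim follows.

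For the second claim, let $f=\lambda_t$, $u=Tf$ and $b=B_p(f)$. By (F1), $b\le2p\sum_S|S|\hat f(S)^2=p\,\tau(t/N)$. Pointwise,
$$\Psi(u)=\Psi((1-f)u)+\Psi(1-f\cdot(1-u)).$$
Jensen's inequality gives $\mathbb E\Psi(u)\le\Psi(b)+\Psi(1-b)$. Now apply Lemma 1(1) to $\Psi$ and its reflection. ∎

For $\Psi=\operatorname H$ we have $\Lambda=2\operatorname H(p)$, so Lemma 3 proves Theorem 2(a).

### B. Orderings of the cube: Theorem 1

Let $W_\Psi(\pi)=\sum_{t=0}^N\mathbb E\Psi(Tf_t)$. The terms $t=0$ and $t=N$ vanish. Throughout this subsection, $\pi$ is an ordering that minimizes $W_\Psi$, and $M=N/2$.

#### 1) We prove that some initial segment is close to a half-cube

Let $e=e(p)>0$, with $e\to0$, bound both errors in Lemma 3. The numbers
$$\Lambda^{-1}\mathbb E\Psi(Tf_t)-\tau(t/N)+e\qquad(0\le t<N)$$
are nonnegative. Comparing $\pi$ with the lexicographic order shows that their average is at most $2e$. At least $\sqrt e\,N$ of these indices satisfy $|t/N-\frac12|\le\sqrt e$. For one of them, say $t^*$, the function $f=f_{t^*}$ therefore satisfies
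$$\mathbb Ef=\tfrac12+o(1),\qquad\mathbb E\Psi(Tf)\le(\tfrac12+o(1))\Lambda.$$

For every fixed $0<\delta\le\frac14$, Lemma 2 gives
$$2\operatorname{Var}f+(2-4\delta)\sum_{|S|\ge2}\hat f(S)^2\le\frac{B_\delta(f)}\delta\le\frac{\frac12+o(1)}{1-2\delta}.$$
Since $\delta$ is arbitrary, $\sum_{|S|\ge2}\hat f(S)^2=o(1)$. By (F3), $f$ is within distance $o(1)$ of the indicator of a half-cube.

Put $\xi=2^{-101}$. For $p$ below an absolute constant, after a symmetry of the cube,
$$f_{t^*}\text{ and }1-x_1\text{ differ in at most }\xi M\text{ points}.\tag{6}$$

#### 2) We prove an inequality for the two sections of a function

Let $f$ have sections $g_0$ on $\{x_1=0\}$ and $g_1$ on $\{x_1=1\}$. Then $2\,\mathbb E\Psi(Tf)=\mathbb E\,G(Tg_0,Tg_1)$, where
$$G(u,v)=\Psi(qu+pv)+\Psi(pu+qv)=G(v,u).$$
Let $\Psi^*=\overline{\Psi(p/2+q\,\cdot)}$, which lies in $\mathcal K$ by (1). We claim that, for $u,v\in[0,1]$,
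$$G(u,v)\ge(1-v)G(u,0)+vG(u,1)+\tfrac12\Psi^*(v),\qquad|G(u,1)-G(u,0)|\le3\Lambda.\tag{7}$$

Put $z=pu+qv$ and $z'=p/2+qv$. Then $z\le2z'$ and $1-z\le2(1-z')$. The definition of $\mathcal K$ gives $\kappa(z)\ge\frac12\kappa(z')$, both when $z\ge z'$ and when $z\le z'$. Thus $G(u,\cdot)-\frac12\Psi^*$ is concave, which proves the first claim. Concavity of $\Psi$ gives $|\Psi(qu+p)-\Psi(qu)|\le\Lambda$, and it places both $\Psi(pu)$ and $\Psi(pu+q)$ in $[0,2\Lambda]$. This proves the second claim.

By Lemma 1(1),
$$\Psi^*(p)+\Psi^*(q)=\Psi(\tfrac p2+pq)-\Psi(\tfrac p2)+\Psi(1-\tfrac p2-pq)-\Psi(1-\tfrac p2)=(1+o(1))\Lambda.$$
Let $g$ be Boolean, and suppose that $g$ or $1-g$ has mean $a\le2\xi$. By (F2), $B_{1/100}(g)\ge a/2$. Apply Lemma 2 to $\Psi^*$ with $\delta=1/100$. For $p$ below an absolute constant, it gives $\mathbb E\Psi^*(Tg)\ge40\Lambda a$.

Now let $g$ be any Boolean function, let $\sigma\in\{0,1\}$, and put $a=\Pr(g\ne\sigma)$. By (7) and $\Psi^*\ge0$, every function $u$ with values in $[0,1]$ satisfies
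$$\mathbb E\,G(u,Tg)\ge\mathbb E\,G(u,\sigma)+\Lambda a\,\big(20\cdot1_{\{a\le2\xi\}}-3\big).\tag{8}$$

#### 3) We prove that the first half of $\pi$ is exactly a half-cube

Call a point *lower* if $x_1=0$ and *upper* otherwise. An *inversion* is a pair consisting of an upper point and a lower point that comes after it. Let $I$ be the number of inversions, and let $I(x)$ be the number that contain $x$. Then $\sum_xI(x)=2I$. Call $x$ *good* if $I(x)\le2\xi M$.

By (6), every lower point among the first $t^*$ points is good. So at most $\xi M$ lower points are not good. An upper point that is not good lies in more than $2\xi M$ inversions, and at least half of these contain a good lower point. Therefore at least half of all inversions contain a good point, and
$$\sum_{x\text{ good}}I(x)\ge I/2.\tag{9}$$

Let $\pi_0$ and $\pi_1$ be the orderings induced on the lower and upper halves. Let $u_i$ and $v_j$ be the images under $T$ of their initial segments of sizes $i$ and $j$. Let $\pi'$ list the lower half according to $\pi_0$, followed by the upper half according to $\pi_1$. Then
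$$2W_\Psi(\pi')=\sum_{i=1}^M\mathbb E\,G(u_i,0)+\sum_{j=1}^M\mathbb E\,G(1,v_j).\tag{10}$$

Consider the initial segment of $\pi$ whose last point is $x$. If it has $i$ lower and $j$ upper points, it contributes $\mathbb E\,G(u_i,v_j)$ to $2W_\Psi(\pi)$.

- If $x$ is lower, then $I(x)=j$. Apply (8) to the upper section with $\sigma=0$, to compare with $\mathbb E\,G(u_i,0)$.
- If $x$ is upper, then $I(x)=M-i$. Apply (8) to the lower section with $\sigma=1$, to compare with $\mathbb E\,G(1,v_j)$.

In both cases $a=I(x)/M$. As $x$ ranges over the cube, each term of (10) is used exactly once. By (9),
$$2W_\Psi(\pi)-2W_\Psi(\pi')\ge\frac\Lambda M\Big(20\cdot\frac I2-3\cdot2I\Big)=\frac{4\Lambda I}M.$$
Since $\pi$ is a minimizer, $I=0$, that is, $\pi=\pi'$.

#### 4) We prove that the minimizers are the tree orderings

Steps 1–3 hold for $0<p\le p_0$, where $p_0$ depends neither on $n$ nor on $\Psi\in\mathcal K$. Put $\Psi_0=\frac12\overline{G(\cdot,0)}$ and $\Psi_1=\frac12\overline{G(1,\cdot)}$. Both lie in $\mathcal K$ by (1). Since $\mathbb Eu_i=i/M$ and $\mathbb Ev_j=j/M$, equation (10) becomes
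$$W_\Psi(\pi)=W_{\Psi_0}(\pi_0)+W_{\Psi_1}(\pi_1)+\text{a constant independent of }\pi_0,\pi_1.$$
So $\pi_0$ and $\pi_1$ are minimizers in dimension $n-1$. Induction on $n$, over all of $\mathcal K$ simultaneously, shows that every minimizer is a tree ordering.

Conversely, induction on $n$ shows that each initial segment of a tree ordering is the image of some $\lambda_t$ under a symmetry of the cube. Hence all tree orderings have the same value of $W_\Psi$, and all are minimizers.

Finally, $\operatorname{MI}(f_t(\mathbf X),\mathbf Y)=\operatorname H(t/N)-\mathbb E\operatorname H(Tf_t)$, which gives the statement about mutual information. ∎

### C. Lex functions of a typical size: Theorem 2(b)

Fix $0<p<\frac12$. We use a theorem of Mu, Pomatto, Strack and Tamuz [21, Theorem 1], in the following form.

**(F5)** Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be pairs of distributions of full support on finite sets. Suppose that the Rényi divergences of all orders in $(0,\infty]$, in both directions, are strictly larger for the first pair. Then, for all large $r$ and all convex $\Phi$,
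$$\mathbb E_{P_0^{r}}\Phi(dP_1^{r}/dP_0^{r})\ge\mathbb E_{Q_0^{r}}\Phi(dQ_1^{r}/dQ_0^{r}).$$

#### 1) We prove that some noisy subcube is strictly majorized

Let $m=2^j-1$, and let $A\subset\{0,1\}^m$ be the Hamming ball of radius one around $0$. Its density is $2^{-(m-j)}$. Given $\mathbf X\in A$, the density of $\mathbf Y$ with respect to the uniform law is
$$L(y)=R(y)\prod_{i=1}^m a(y_i),\qquad R(y)=\frac{1+\sum_i\omega(y_i)}{m+1},$$
where $a(0)=2q$, $a(1)=2p$, $\omega(0)=p/q$ and $\omega(1)=q/p$.

Let $\Gamma(\alpha)=\ln\frac{(2q)^\alpha+(2p)^\alpha}2$. This function is strictly convex and vanishes at $0$ and $1$. Hence $|\Gamma(\alpha)|\ge c_p\min(|\alpha|,|\alpha-1|)$ for all real $\alpha$, with some $c_p>0$. Let $\mathbb E_\alpha$ refer to the product law with marginals proportional to $a^\alpha$. Then
$$\ln\mathbb EL^\alpha=m\Gamma(\alpha)+\ln\mathbb E_\alpha R^\alpha.$$

Put $\beta=\ln(q/p)$. Since $|\ln R|\le\beta$, the last term is bounded in absolute value both by $\beta|\alpha|$ and by $\beta|\alpha-1|+|\ln\mathbb E_\alpha R|$. Moreover,
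$$\mathbb E_\alpha\,\omega(y_i)=\frac{p\,q^{\alpha-1}+q\,p^{\alpha-1}}{q\,q^{\alpha-1}+p\,p^{\alpha-1}}$$
is a ratio of two averages of $p^{\alpha-1}$ and $q^{\alpha-1}$. Thus $|\ln\mathbb E_\alpha R|\le\beta|\alpha-1|$, and
$$|\ln\mathbb E_\alpha R^\alpha|\le(2\beta/c_p)\,|\Gamma(\alpha)|.$$

Choose an integer $j\ge1+2\beta/c_p$. Then
$$\frac{\ln\mathbb EL^\alpha}{\Gamma(\alpha)}\ge m-j+1\qquad(\alpha\ne0,1).$$
For a subcube with the same density, this ratio equals $m-j$. So every Rényi divergence for the ball, in either direction, is at least $(m-j+1)/(m-j)$ times the corresponding divergence for the subcube. This includes the orders $1$ and $\infty$, by passing to the limit.

Take $r$ as in (F5). Put $k=r(m-j)$ and $S=A^r$, and let $Q$ be a subcube of codimension $k$. The posteriors $T1_S$ and $T1_Q$ are $2^{-k}$ times the two likelihood ratios. Using (F5), and the case $\alpha=2$ above, we obtain
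$$\mathbb E\Phi(T1_S)\ge\mathbb E\Phi(T1_Q)\ \text{ for all convex }\Phi,\qquad\gamma:=\mathbb E(T1_S)^2-\mathbb E(T1_Q)^2>0.\tag{11}$$

#### 2) We prove that the improvement can be made at any position in $t$

Let $K\ge rm$ be a large integer. Suppose that the word $0^{k-1}10^K$ follows the first $d$ digits of $t$. On the subcube where $x_1,\dots,x_d$ equal these digits, $\lambda_t$ is a lex function $g$. For all other values of $x_1,\dots,x_d$, it is constant.

The support of $g$ consists of a subcube $Q$ of codimension $k$ and a set of density less than $2^{-K}$. Since $n-d\ge rm$, we may regard $S$ as a subset of $\{0,1\}^{n-d}$. Add points to $S$ to obtain a function $g'$ with the same mean as $g$.

We have $T\lambda_t=U+V\cdot Tg$, where $U\ge0$ and $V>0$ depend only on $y_1,\dots,y_d$, and $U+V\le1$. Replacing $g$ by $g'$ therefore lowers the conditional entropy by
$$\Delta=\mathbb E\Psi(Tg)-\mathbb E\Psi(Tg'),\qquad\Psi=\overline{\mathbb E\operatorname H(U+V\,\cdot)}\in\mathcal K.$$

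Rescale so that $\Psi(\frac12)=1$. By Lemma 1(3), $\Psi(s)+s^2$ is concave. So (11) gives $\mathbb E\Psi(T1_Q)-\mathbb E\Psi(T1_S)\ge\gamma$. Concavity and Lemma 1(3), applied to $\Psi$ and its reflection, also give $|\Psi(s)-\Psi(s')|\le C|s-s'|^{3/4}$. By Jensen's inequality,
$$\Delta\ge\gamma-2C\,2^{-3K/4}.$$
This is positive for some $K$ that depends only on $p$.

To obtain the bound on the fraction of sizes, put $w=k+K$ and consider $\lfloor n/w\rfloor$ disjoint blocks of $w$ digits of $t$. ∎

### D. All lex functions: Theorem 3

The case $p=0$ is trivial, so let $p>0$. Put $\psi(s)=-s\ln s$ and $h=\psi(p)+\psi(q)=\operatorname H(p)\ln2$. The complement of a lex function is lex after all input bits are flipped. It therefore suffices to prove that every lex function $f$ of mean $\mu$ satisfies
$$\mathbb E\psi(Tf)\ge\operatorname H(p)\,\psi(\mu).\tag{12}$$
This reduction, the scaling step below, and the use of chords come from [1].

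We use induction on $n$. The case $n=0$ is trivial. If $\mu\le\frac12$, then $f=(1-x_1)g$, where $g$ is lex with mean $2\mu$. Hence
$$\mathbb E\psi(Tf)=\tfrac12\mathbb E\psi(Tg)+\mu h\ge\operatorname H(p)\big(\tfrac12\psi(2\mu)+\mu\ln2\big)=\operatorname H(p)\psi(\mu).$$

Otherwise $\mu=(1+s)/2$ and $f=1-x_1+x_1g$, where $g$ is lex with mean $s$. Define
$$F_p(v)=\tfrac12\big[\psi(q+pv)+\psi(p+qv)-(1-v)(\psi(p)+\psi(q))\big].$$
This function is concave and vanishes at $0$ and $1$. We have $\mathbb E\psi(Tf)=\frac{1-s}2h+\mathbb EF_p(Tg)$ and $\psi(\mu)=\frac{1-s}2\ln2+F_{1/2}(s)$. So (12) is equivalent to
$$\mathbb EF_p(Tg)\ge\operatorname H(p)\,F_{1/2}(s).\tag{13}$$

#### 1) We prove (13) for $p\ge1/20$

The strong data processing inequality [22] states that $\mathbb E\psi(T\varphi)\ge(1-\rho^2)\psi(\mathbb E\varphi)+\rho^2\mathbb E\psi(\varphi)$ for all $\varphi\ge0$. Applied to $q+pg$ and $p+qg$, it gives $\mathbb EF_p(Tg)\ge(1-\rho^2)F_p(s)$. Also,
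$$\frac{F_p''(v)}{F_{1/2}''(v)}=(1+v)\Big(\frac{p^2}{q+pv}+\frac{q^2}{p+qv}\Big)=1+\frac{\rho^2}{(q+pv)(p+qv)}\ge1+\rho^2.$$
Hence $F_p\ge(1+\rho^2)F_{1/2}$, and it remains to check that $1-\rho^4\ge\operatorname H(p)$. Since $\rho^2\le0.81$,
$$(1-\operatorname H(p))\ln2=\sum_{i\ge1}\frac{\rho^{2i}}{2i(2i-1)}\ge\rho^4\Big(\frac1{1.62}+\frac1{12}\Big)\ge\rho^4\ln2.$$

#### 2) We prove (13) for $p\le1/20$

Suppose that $s\le\frac12$. Then $g$ vanishes on a half-cube. So $Tg$ equals $pv$ or $qv$ with equal probabilities, where $v\in[0,1]$ is independent of this choice and has mean $2s$. Concavity gives $F_p(cv)\ge vF_p(c)$ for $c\in\{p,q\}$. The reflected argument applies when $s\ge\frac12$. In both cases,
$$\mathbb EF_p(Tg)\ge\min(s,1-s)\,\big(F_p(p)+F_p(q)\big).$$

The endpoint slopes of $F_{1/2}$ are $\ln2-\frac12$ and $-\frac12(1-\ln2)$. Therefore $F_{1/2}(s)\le(\ln2-\frac12)\min(s,1-s)$. Moreover,
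$$2\big(F_p(p)+F_p(q)\big)=2\psi(1-pq)+\psi(p(1+q))+\psi(1-p^2)-h.$$
It is thus enough to show that
$$2\psi(1-pq)+\psi(p(1+q))\ge(3-1/\ln2)\,h.$$

Put $L=\ln(1/p)\ge\ln20>2.99$. Since $\psi(1-x)\ge x(1-x)$, the left side is at least
$$1.805\,p+1.95\,p\,(L-\ln2)\ge p\,(1.95L+0.45).$$
Since $h\le p(L+1)$, the right side is at most $1.56\,p(L+1)$. The required inequality follows from $0.39L\ge1.11$. ∎

## III. Conclusions

We proved (L2) in full. We showed that, at every fixed noise level $0<p<\frac12$, (L1) fails for almost all sizes as $n$ grows. At low noise, (L1) nevertheless holds up to an error $o(\operatorname H(p))$ for each size, and it holds exactly when summed along an ordering. Both low-noise statements are uniform in the dimension.

Theorem 1 cannot be strengthened to full majorization. For $n=3$, exchange $011$ and $100$ in the lexicographic order. Only $f_4$ changes, from a half-cube to a Hamming ball. Its largest posterior value rises from $q$ to $q^3+3q^2p$. The convex function $(s-q)_+$ therefore prefers the new ordering for every $0<p<\frac12$, so some restriction on the test functions is necessary.

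The constant $p_0$ given by our proof is very small, and we have not computed it. We do not know whether Theorem 1 holds for all $0<p<\frac12$.
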